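\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\v{{\bf v}}\def\h{{\bf h}}
\def\g{{\bf g}}\def\u{{\bf u}}\def\w{{\bf w}}\def\t{{\bf t}}\def\q{{\bf q}}
\def\a{{\bf a}}\def\b{{\bf b}}\def\d{{\bf d}}\def\e{{\bf e}}
\def\mR{{\mathbb R}}\def\mE{{\mathbb E}}
\def\cF{{\cal F}}\def\cC{{\cal C}}\def\cJ{{\cal J}}
\def\gap{{\rm gap}}\def\sdf{{\rm sdf}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sparse linear regression -- how close can large-scale algorithms\\ get to the \emph{exact} ML?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

We study sparse linear regression with a Gaussian design, in the linear regime and at a fixed signal-to-noise ratio (SNR). Stojnic's CLuP aims at maximum-likelihood (ML) performance in this setting using only matrix-vector products. Its benchmark has been the \emph{ideal} ML, which is told the true support. We determine how close such algorithms can get to the \emph{exact} ML, the best $k$-sparse least-squares fit. We first prove that, \textbf{\emph{at every SNR}}, every algorithm that makes at most $n^a$ adaptive products, $a<1/4$, stays a constant distance away from the exact ML with probability tending to one. The bound is unconditional, and it holds even if the algorithm knows the signal and has unlimited computing power. It follows from an inequality that bounds this distance from below by a statistical quantity, the \textbf{\emph{search degrees of freedom}} of the ML. For signals with equal magnitudes we then find the \textbf{\emph{exact exponential order}} of the barrier as the noise decreases. Let $\delta_{iml}$ be the error of the ideal ML and let $p=\exp(-1/(8\delta_{iml}^2))$. The ideal ML is at distance $p^{1/2+o(1)}$ from the exact ML. The smallest achievable distance is its square, $p^{1+o(1)}$. Wherever the LASSO is stable, this distance is attained with a number of products that does not depend on $n$.

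\vspace*{0.2in}\noindent{\bf Index Terms: Sparse regression; Exact ML; Large-scale algorithms; CLuP; Search degrees of freedom}.

\section{Introduction}\label{sec:intro}

The model considered throughout is the noisy linear system
\begin{equation}\label{eq:model}
\y=A\x_{sol}+\sigma\v,
\end{equation}
where $A\in\mR^{m\times n}$ and $\v\in\mR^m$ have independent standard normal entries. The vector $\x_{sol}$ is deterministic, has at most $k$ nonzero entries, and satisfies $\|\x_{sol}\|_2\le1$. We work in the linear regime $m=\alpha n$, $k=\beta n$, with $0<\beta<\min(\alpha,1)$. The constants $\alpha,\beta$ and the SNR $1/\sigma$ stay fixed as $n$ grows. We call $\x_{sol}$ \emph{flat} if it has $k$ nonzero entries, all of magnitude $1/\sqrt k$.

Two estimators carry the name ML in this problem. The \emph{exact} ML, also known as best subset selection, is
\begin{equation}\label{eq:ml}
\hat\x^{(ml)}=\arg\min_{\|\x\|_0\le k}\|\y-A\x\|_2 .
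\end{equation}
The \emph{ideal} ML, $\hat\x^{(iml)}$, is least squares on the true support. Its error $\|\hat\x^{(iml)}-\x_{sol}\|_2$ converges to
\begin{equation}\label{eq:diml}
\delta_{iml}=\sigma\sqrt{\beta/(\alpha-\beta)} .
\end{equation}
The ideal ML is a benchmark that cannot be formed from the data. The exact ML is the solution of the optimization problem that one actually faces, and it is the subject of this paper.

\subsection{Sparse ML regression}\label{sec:prior}

Problem (\ref{eq:ml}) is NP-hard in the worst case \cite{Nat95}, although integer programming solves sizable instances \cite{BKM16}. The usual substitute is the LASSO \cite{Tib96}. Its error is $O(\sigma)$ when $\alpha$ exceeds the $\ell_1$ phase transition $\alpha_w=\alpha_w(\beta)$, and it is known precisely \cite{BM12,Sto13}. In \cite{Sto20}, Stojnic adapted his controlled loosening-up (CLuP) method \cite{Sto19} to (\ref{eq:ml}). He gave a large-scale implementation built from matrix-vector products, and his random duality calculations predict that, for flat signals, the best tuned CLuP has error $(1+o(1))\delta_{iml}$ as $\sigma\to0$. This leaves open whether an iteration of this kind can solve (\ref{eq:ml}), or at least converge to within $o(1)$ of its solution.

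Two lines of work are the closest to this question. The first gives positive answers. Efficient algorithms find the ML when the SNR grows with $n$ fast enough for the ML to select the true support \cite{Zhu20,RTZ22}; see \cite{Pap26} for a sharp result of this type in MIMO detection. In that regime the exact and the ideal ML coincide. At a fixed SNR, message passing attains the global minimum of nonconvex problems that have Lipschitz proximal maps and satisfy a stability condition \cite{Vil25}. The constraint in (\ref{eq:ml}) is outside this class, and replica calculations for the $\ell_0$ norm find the instability of de Almeida and Thouless \cite{AT78,KWT09}. A lifted random duality analysis of $\ell_0$ algorithms is given in \cite{Sto24}.

The second line gives lower bounds. Those of \cite{CMW20} for first order methods and the overlap gap results of \cite{GZ22} concern the estimation of the \emph{signal}, so they do not address (\ref{eq:ml}) when the signal is easy to estimate. Lower bounds on the number of matrix-vector products are known for eigenvector computation and for ordinary least squares \cite{SAR18,BHSW20}. We use the query model of these two papers.

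We show that the answer is negative for all $\alpha$, $\beta$, and $\sigma$. Every algorithm that uses at most $n^a$ products, $a<1/4$, has
\begin{equation}\label{eq:prev1}
\|\hat\x-\hat\x^{(ml)}\|_2\ge c(\alpha,\beta,\sigma)>0
\end{equation}
with probability tending to one (Theorem \ref{thm:all}). We also determine the size of this barrier in the setting of \cite{Sto20}, where the signal is flat, $\alpha>\alpha_w$, and first $n\to\infty$ and then $\sigma\to0$. With
\begin{equation}\label{eq:p}
p\triangleq\exp\Big(-\frac1{8\delta_{iml}^2}\Big)=\exp\Big(-\frac{\alpha-\beta}{8\beta\sigma^2}\Big),
\end{equation}
Theorems \ref{thm:ideal} and \ref{thm:sharp} give
\begin{equation}\label{eq:prev2}
\|\hat\x^{(iml)}-\hat\x^{(ml)}\|_2=p^{1/2+o(1)},\qquad
\min_{\rm algorithms}\|\hat\x-\hat\x^{(ml)}\|_2=p^{1+o(1)} .
\end{equation}
A large-scale algorithm can therefore get much closer to the exact ML than the ideal ML does. A bounded number of products achieves the exponent in (\ref{eq:prev2}), and $n^a$ products cannot improve it.

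The presentation goes as follows. Sections \ref{sec:basic} and \ref{sec:ls} describe the exact ML and the algorithms. Sections \ref{sec:found} and \ref{sec:sdf} prove the barrier. Section \ref{sec:ideal} compares the two ML estimators, and Section \ref{sec:achieve} gives the matching algorithm. Section \ref{sec:conc} lists what remains open.

\section{Large-scale algorithms -- exact sparse ML}\label{sec:main}

From now on $\|\cdot\|$ is the Euclidean or the operator norm, and $\Pi_U$, $\Pi_U^\perp$ are the projections onto a subspace $U$ and onto its complement. Unless stated otherwise, the positive constants $c,C$ depend only on $\alpha,\beta$ and may change from line to line. The symbols $o(\cdot)$ and $O(\cdot)$ applied to functions of $n$ may depend on all fixed parameters. An event holds \emph{w.h.p.} if its probability tends to one, and \emph{w.o.p.} if its failure probability decays faster than every power of $n$.

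Besides Gaussian concentration, the Gaussian Poincar\'e inequality, and $\chi^2$ tail bounds, we use four published results.
\begin{enumerate}
\item[(F1)] An $M\times N$ standard Gaussian matrix, $M\ge N\ge2$, has smallest singular value at most $t\sqrt M$ with probability at most $(eMt/(M-N+1))^{M-N+1}$ \cite[Proposition A.3]{HMT11}.
\item[(F2)] (Talagrand's comparison \cite[Corollary 8.6.3]{Ver18}.) If $X_i$ is a centered Gaussian process and $Y_i$ is a centered process with $\|Y_i-Y_j\|_{\psi_2}\le C\|X_i-X_j\|_{L^2}$, then $\mE\max Y_i\le C'\mE\max X_i$.
\item[(F3)] (Landau--Kolmogorov \cite{Kol49}.) For $K\ge3$ and $f\in C^K(\mR)$, one has $\|f''\|_\infty\le C_K\|f\|_\infty^{1-2/K}\|f^{(K)}\|_\infty^{2/K}$.
\item[(F4)] If $\alpha>\alpha_w$, then w.h.p. $\|A\h\|\ge c\sqrt n\|\h\|$ for all $\h$ with $\|\x_{sol}+\h\|_1\le\|\x_{sol}\|_1$ \cite{Sto09,CRPW12}.
\end{enumerate}

\subsection{Basic properties of the exact ML}\label{sec:basic}

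Set $\ell=m-k$. In all derivations we replace $A$, $\x$, $\y$ by $A/\sqrt\ell$, $\sqrt\ell\,\x/\sigma$, $\y/\sigma$; the theorems are stated on the original scale. The model becomes $\y=A\x_0+\v$ with $\x_0=\sqrt\ell\,\x_{sol}/\sigma$. Equivalently,
\[
\y=G\w_1,\qquad G=[A\ \ \v/\sqrt\ell\,],\qquad \w_1=(\x_0,\sqrt\ell),
\]
where $G$ has i.i.d. $N(0,1/\ell)$ entries. We regard $\mR^n$ as a subspace of $\mR^{n+1}$ and write $\a_j$ for the columns of $A$.

The letter $S$ always denotes a $k$-subset of $\{1,\dots,n\}$, and $\Pi_S$ is the projection onto the span of its columns. Let $\x(S)$ be the least-squares fit supported on $S$, and let
\[
\h(S)=\w_1-\x(S),\qquad \z(S)=G\h(S)=\Pi_S^\perp\y,\qquad R(S)=\|\z(S)\|^2 .
\]
The minimizer $S_*$ of $R$ is almost surely unique. We write $\x_*,\z_*,R_*$ for the values at $S_*$ and put $\gap(S)=R(S)-R_*$. Note that $R_*\le\|\v\|^2$.

Let $H_S={\rm span}(\w_1,\mR^S)$. W.o.p., for all $S$,
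\begin{equation}\label{eq:basic}
\|G\|\le C,\qquad \|G\h\|\ge c\|\h\|\ \mbox{ for all }\h\in H_S,\qquad \|A^T\z(S)\|^2\ge cn .
\end{equation}
The first bound is standard. The second is (F1), with $t$ small enough to allow a union bound over $2^n$ sets. Together they give
\begin{equation}\label{eq:basic2}
R(S)\ge cn,\qquad R_*\le Cn,\qquad \|\x_*-\x_0\|\le\|\h(S_*)\|\le C\sqrt n .
\end{equation}
For the third bound, $\z(S)$ depends only on the restriction of $G$ to $H_S$. It is therefore independent of the restriction to $\mR^n\cap H_S^\perp$, a space of dimension at least $n-k-1$. Hence $\ell\|A^T\z(S)\|^2/R(S)$ dominates a $\chi^2_{n-k-1}$ variable, and $P(\chi^2_d\le td)\le(et)^{d/2}$ again allows the union bound.

The ML has no small nonzero entries. For $i\in S_*$ and $j\notin S_*$, comparing $\x_*$ with $\x_*-x_{*,i}\e_i+u\e_j$ gives $2u\,\a_j^T\z_*\le\|A\|^2(x_{*,i}^2+u^2)$ for every real $u$. Optimizing over $u$, we obtain for every response
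\begin{equation}\label{eq:swap}
\|A^T\z_*\|_\infty\le\|A\|^2\min_{i\in S_*}|x_{*,i}| .
\end{equation}
By (\ref{eq:basic}), there is a $\tau=\tau(\alpha,\beta)>0$ such that w.o.p.
\begin{equation}\label{eq:tau}
\min_{i\in S_*}|x_{*,i}|\ge\tau .
\end{equation}
We also need the fact that the optimal value barely moves when a part of $G$ is slightly refreshed.

\begin{lemma}\label{lem:rot}
Suppose that, conditionally on a $\sigma$-field, $G$ is a known matrix plus a block $B$ with i.i.d. $N(0,1/\ell)$ entries between two known subspaces. Let $B'$ be a conditionally independent copy of $B$, and set
\[
B(\vartheta)=B\cos\vartheta+B'\sin\vartheta,\qquad G(\vartheta)=G-B+B(\vartheta).
\]
Let $R_*(\vartheta)$ be the optimal value for $G(\vartheta)$. For each deterministic $\vartheta=\vartheta_n\in(0,1]$, w.o.p. $|R_*(\vartheta)-R_*|\le\vartheta\sqrt n\log n$.
\end{lemma}
\begin{proof}
Let $f(G)$ be the minimum of $\|G\h\|$ over $\h=\w_1-\x$ with $\|\x\|_0\le k$ and $\|\h\|\le C\sqrt n$. This function is $C\sqrt n$-Lipschitz. The matrices $G$ and $G(\vartheta)$ have the same law, so by (\ref{eq:basic2}) $f^2$ is w.o.p. the optimal value for both. We follow Maurey and Pisier \cite{Pis86}. After mollifying $f$,
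\[
f(G(\vartheta))-f(G)=\int_0^\vartheta\langle\nabla f(G(u)),\dot B(u)\rangle\,du .
\]
Since $\dot B(u)$ is conditionally independent of $B(u)$, each integrand is conditionally centered Gaussian with variance at most $C$. By Jensen's inequality the integral is subgaussian with scale $C\vartheta$. Multiplying by $f(G(\vartheta))+f(G)\le C\sqrt n$ finishes the proof.
\end{proof}

\subsection{Large-scale algorithms}\label{sec:ls}

Fix $a\in(0,1/4)$. A \emph{large-scale algorithm} sees $\y$, asks for at most $n^a$ products $A\w$ or $A^T\u$, and outputs $\hat\x\in\mR^n$. Its queries and its output are arbitrary measurable functions of $\y$, of the earlier answers, and of an independent random seed. They may also depend on $\x_{sol}$ and $\sigma$. This class contains the large-scale CLuP of \cite{Sto20} with any tuning, rephasing, or restarts. It also contains message passing, iterative thresholding, and Krylov methods.

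We describe what such an algorithm leaves unexplored by Gaussian conditioning, as in \cite{SAR18,BHSW20}. Treat the queries as queries to $G$. Add a first query $\w_1$, which returns $\y$, and a last query $\w_1-\hat\x$. Padding if necessary, we have $T=\lceil n^a\rceil+2$ steps.

We build subspaces $V_j\subset\mR^{n+1}$ and $U_j={\rm span}(\u_1,\dots,\u_j)\subset\mR^m$, with orthonormal $\u_i$, starting from $V_0=U_0=\{0\}$. Write $B_j=\Pi_{U_j}^\perp G$ and $\q_j=G^T\u_j$. At step $j$ we orthonormalize the query against $V_{j-1}$ or $U_{j-1}$, and we replace a redundant query by any new one. There are two cases.
\begin{itemize}
\item For a query $G^T\u$, set $\u_j=\u$ and $V_j=V_{j-1}$.
\item For a query $G\w$, set $\u_j=B_{j-1}\w/\|B_{j-1}\w\|$ and $V_j=V_{j-1}+\mR\w$.
\end{itemize}
Let $\cF_j$ be generated by the seed and $(\u_i,\q_i)_{i\le j}$. We have $GV_j\subset U_j$, and $\Pi_{U_j}G=\sum_{i\le j}\u_i\q_i^T$ is $\cF_j$-measurable. Thus $\cF_j$ determines the first $j$ answers. Moreover:
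\begin{enumerate}
\item[(Q1)] $V_j$ is $\cF_{j-1}$-measurable.
\item[(Q2)] Given $\cF_j$, the matrix $B_j$ vanishes on $V_j$ and has i.i.d. $N(0,1/\ell)$ entries as a map $V_j^\perp\to U_j^\perp$.
\item[(Q3)] Given $\cF_{j-1}$, $\u_j$, $\q_j/\|\q_j\|$, and $B_j$, the variable $Z_j=\ell\|\q_j\|^2$ is $\chi^2_{d_j}$, with $cn\le d_j\le Cn$.
\end{enumerate}
Property (Q1) is clear, and the other two follow by induction. For a query $G^T\u$, the vector $\q_j$ is one row of the Gaussian matrix $B_{j-1}$, and $B_j$ consists of the other rows. For a query $G\w$, we have $\q_j=\|B_{j-1}\w\|\w+\Pi_{V_j}^\perp B_{j-1}^T\u_j$. Given $\cF_{j-1}$ and $\u_j$, these two summands and $B_j$ are independent. The first summand has a scaled $\chi$ length, and the second is an isotropic Gaussian vector in $V_j^\perp$. The sum of two independent $\chi^2$ variables is independent of their ratio, which gives (Q3).

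The same application of (F1) as in (\ref{eq:basic}), now conditional on $\cF_j$, shows that w.o.p.
\begin{equation}\label{eq:inj}
\|B_j\h\|\ge c\|\Pi_{V_j}^\perp\h\|\qquad\mbox{for all }j\le T,\mbox{ all }S,\mbox{ and all }\h\in H_S .
\end{equation}
We measure the unexplored part of a residual by
\[
\rho_j(S)=\|\Pi_{U_j}^\perp\z(S)\|^2/n=\|B_j\h(S)\|^2/n .
\]
The last query puts $\y-A\hat\x$ in $U_T$. Therefore
\begin{equation}\label{eq:out}
\|A(\hat\x-\x_*)\|^2\ge n\rho_T(S_*),
\end{equation}
and it suffices to bound $\rho_T(S_*)$ from below.

\subsection{The barrier's analytical foundation}\label{sec:found}

The central quantity is
\begin{equation}\label{eq:sdf}
\sdf\triangleq m-k-\v^T\z_* .
\end{equation}
Its mean is the number of degrees of freedom of the ML fit minus $k$. This excess is what R.~J.~Tibshirani \cite{Tib15} calls the \emph{search degrees of freedom}.

The plan is as follows. Refreshing a fraction $s$ of the noise variance increases $R(S_*)$ by about $s\cdot\sdf$, while the optimal value stays almost unchanged. The ML has to recover the loss by moving to another support, and this requires a rich set of nearly optimal supports. If an algorithm comes close to $\x_*$, the new support lies in a small family that the algorithm knows. The unexplored block of $G$ prevents such a family from being rich enough. Throughout this subsection
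\[
s=n^{-3/4},\qquad E=n^{1/4}\log n,
\]
and $\g\sim N(0,I_m)$ is independent of everything else. Note that $T=o(sn)$ and $\sqrt{sn}\log n=o(sn)$.

\subsubsection{Nearly optimal supports are explored as much as the optimum}

The first step is related to the isolation lemma of smoothed analysis \cite{BV06}. Here the random parameter is the length of the newly revealed row.

\begin{lemma}\label{lem:iso}
W.h.p., every $S$ with $\gap(S)\le E$ satisfies $\rho_T(S)\le\rho_T(S_*)+o(1)$.
\end{lemma}
\begin{proof}
Fix $j$, condition as in (Q3), and write $Z=Z_j$. For each $\h$, the quantity $\|G\h\|^2=\sum_{i\le j}(\q_i^T\h)^2+\|B_j\h\|^2$ is affine in $Z$. Hence $R_*=\phi(Z)$ for a concave function $\phi$, and almost surely $Z\phi'(Z)=(\u_j^T\z_*)^2$.

Let $\eta=n^{-1/2}\log^{-2}n$. If $\gap(S)\le E$, then concavity and the test vector $\h(S)$ give
\[
\eta Z\phi'((1+\eta)Z)\le\phi((1+\eta)Z)-\phi(Z)\le E+\eta(\u_j^T\z(S))^2 .
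\]
Thus, simultaneously for all such $S$,
\begin{equation}\label{eq:iso}
(\u_j^T\z(S))^2\ge(\u_j^T\z_*)^2-D_j-E/\eta,\qquad D_j=Z\phi'(Z)-Z\phi'((1+\eta)Z)\ge0 .
\end{equation}
A change of variables in the $\chi^2$ density yields
\[
\mE D_j=\mE\big[(\u_j^T\z_*)^2(1-e^{X})\big],\qquad X=\frac{\eta Z}{2(1+\eta)}-\Big(\frac{d_j}2+1\Big)\log(1+\eta).
\]
W.o.p. $|Z-d_j|\le\sqrt n\log n$, and then $1-e^X\le-X\le C/\log n$. The complementary event contributes $o(1/n)$ by the Cauchy--Schwarz inequality, because $(\u_j^T\z_*)^2\le\|\v\|^2$. Since also $\sum_j(\u_j^T\z_*)^2\le\|\v\|^2$, we get $\mE\sum_jD_j=O(n/\log n)$. By Markov's inequality, w.h.p. $\sum_jD_j=o(n)$.

Finally, $TE/\eta=O(n^{a+3/4}\log^3n)=o(n)$. Sum (\ref{eq:iso}) over $j$ and use $n\rho_T(S)=R(S)-\sum_j(\u_j^T\z(S))^2$.
\end{proof}

\subsubsection{Rotating the unexplored block}

The second step limits what a small known family of supports can gain from fresh noise.

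\begin{lemma}\label{lem:width}
Fix $\varepsilon>0$, an integer $K\ge3$, and $0<\kappa\le c$. Let $j<T$, and let $\cC$ be an $\cF_j$-measurable family of at most $e^{\kappa n}$ supports. W.o.p., every $S\in\cC$ with $\gap(S)\le E$ and $\rho_j(S)\ge\varepsilon$ satisfies
\begin{equation}\label{eq:width}
2\sqrt s\,|\g^T\z(S)|\le\gap(S)+C_K\kappa^{1/2-1/K}sn ,
\end{equation}
where $C_K$ depends only on $\alpha,\beta,K$.
\end{lemma}
\begin{proof}
Write $U,V,B$ for $U_j,V_j,B_j$, and put $\bar\kappa=\kappa^{1/2-1/K}$. Rotate $B$ as in Lemma \ref{lem:rot}, and let $R(S;\vartheta)$ be the value of $S$ for $G(\vartheta)=\Pi_UG+B(\vartheta)$.

\emph{Step 1: the second order effect of the rotation is small.} For each $S$ define
\[
L_S=\{\d\in\mR^S:\ \d\perp V,\ \Pi_UG\d=0\},
\]
and let $N_S$ be the orthogonal complement of $L_S$ in $\Pi_V^\perp H_S$. Both spaces are $\cF_j$-measurable, $\dim L_S\ge k-2T$, and $\dim N_S\le2T+1$. For $\b\in N_S$ set
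\[
\Psi_{S,\b}(\vartheta)=\min_{\d\in L_S}\|B(\vartheta)(\b+\d)\|^2 .
\]
On $L_S$ the matrices $B(\vartheta)$ and $G(\vartheta)$ agree. Apply (\ref{eq:basic}) to $G(\vartheta)$ on a $1/n$-net of angles. W.o.p., for all $\vartheta$ and $S$, the matrix $B(\vartheta)$ then has norm at most $C$ and smallest singular value at least $c$ on $L_S$. The function $\Psi_{S,\b}$ is a Schur complement of $B(\vartheta)^TB(\vartheta)$ in which the inverted block is bounded below. Hence, for unit $\b$, its first $K$ derivatives are bounded by $C_K$.

Given $\cF_j$, for a fixed unit $\b$ and a fixed $\vartheta$, the variable $\ell\Psi_{S,\b}(\vartheta)$ is $\chi^2$ with $m-j-\dim L_S=\ell+O(T)$ degrees of freedom. Take a union bound over $\cC$ and over $1/n$-nets for $\b$ and $\vartheta$, which have $n^{O(T)}=e^{o(n)}$ points. W.o.p.,
\[
|\Psi_{S,\b}(\vartheta)-1|\le C\sqrt\kappa\le1/2\qquad\mbox{for all }S\in\cC,\mbox{ all unit }\b\in N_S,\mbox{ and all }\vartheta .
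\]
By (F3), $|\Psi_{S,\b}''|\le C_K\bar\kappa$ for unit $\b$. By homogeneity, $|\Psi''_{S,\b}|\le C_K\bar\kappa\,\Psi_{S,\b}(0)$ for every $\b\in N_S$.

Now let $\h=\h(S)$, and let $\b$ be the component of $\Pi_V^\perp\h$ in $N_S$. For $\d\in L_S$, the vector $\h+\d$ lies in $\w_1+\mR^S$, and
\[
\|G(\vartheta)(\h+\d)\|^2=\|\Pi_UG\h\|^2+\|B(\vartheta)(\h+\d)\|^2 .
\]
Thus $R(S;\vartheta)\le\|\Pi_UG\h\|^2+\Psi_{S,\b}(\vartheta)$. At $\vartheta=0$ there is equality, and $\d=0$ minimizes the last display. It follows that $\Psi_{S,\b}(0)=n\rho_j(S)$ and $\Psi_{S,\b}'(0)=2(B\h)^TB'\h$. Taylor's formula gives, for all $S\in\cC$ and all $\vartheta$,
\begin{equation}\label{eq:taylor}
R(S;\vartheta)\le R(S)+2\vartheta\,(B\h(S))^TB'\h(S)+C_K\bar\kappa\,\vartheta^2n\rho_j(S).
\end{equation}

\emph{Step 2: the first order effect must then be small as well.} For $\rho\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\rho\le C$, and $e\in\{1,2,4,\dots\}$ with $e\le2E$, let
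\[
\Sigma=\{S\in\cC:\ \gap(S)\le e,\ \rho\le\rho_j(S)\le2\rho\}.
\]
There are $O(\log n)$ such families, so we may treat one nonempty family. Let $\bar\z_S$ and $\bar\h_S$ be the unit vectors along $B\h(S)$ and $\Pi_V^\perp\h(S)$. Condition on $G$ and on the seed. Then $X_S=-\sqrt\ell\,\bar\z_S^TB'\bar\h_S$ is a centered Gaussian process with unit variances. Let $w=\mE\max_{\Sigma}X_S$ be its conditional expected maximum.

Take $\vartheta=\Lambda\sqrt{s/\rho}$, with a constant $\Lambda$ chosen below. We claim that w.o.p.
\begin{equation}\label{eq:w}
c\Lambda\sqrt{s\rho n}\;w\le e+C_K\Lambda^2\bar\kappa\,sn+o(sn).
\end{equation}
This is trivial if $w<\log n$. Otherwise, by concentration, some $S\in\Sigma$ has $X_S\ge w-\log n\ge0$. For this $S$ we have $\|B\h(S)\|\,\|\Pi_V^\perp\h(S)\|\ge\rho n/\|B\|$. Lemma \ref{lem:rot} and (\ref{eq:taylor}) give
\[
R_*-\vartheta\sqrt n\log n\le R_*(\vartheta)\le R_*+e-c\vartheta\rho\sqrt n\,(w-\log n)+C_K\bar\kappa\,\vartheta^2\rho n ,
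\]
which rearranges to (\ref{eq:w}).

\emph{Step 3: comparison with fresh noise.} We have
\[
\mE(X_S-X_{S'})^2=2-2(\bar\z_S^T\bar\z_{S'})(\bar\h_S^T\bar\h_{S'})\ge\min_\pm\|\bar\z_S\pm\bar\z_{S'}\|^2 .
\]
The centered process $Y_S=|\g^T\bar\z_S|-\sqrt{2/\pi}$ satisfies $|Y_S-Y_{S'}|\le\min_\pm|\g^T(\bar\z_S\pm\bar\z_{S'})|$. By (F2) and concentration, w.o.p. $\max_\Sigma|\g^T\bar\z_S|\le Cw+\log n$. Together with (\ref{eq:w}), this gives for $S\in\Sigma$
\[
2\sqrt s\,|\g^TB\h(S)|\le(C/\Lambda)\,e+C_K\Lambda\bar\kappa\,sn+o(sn).
\]
Choose $\Lambda=2C$. Each $S$ in the lemma belongs to a family with $e/2\le\gap(S)+1$. The remaining part of $\z(S)$ lies in $U$, and w.o.p. it contributes at most $2\sqrt s\,\|\Pi_U\g\|\,\|\z(S)\|\le C\sqrt{sn}(\sqrt T+\log n)=o(sn)$. Since $\kappa$ is fixed, the $o(sn)$ terms can be absorbed into $C_K$.
\end{proof}

\subsubsection{Refreshing the noise}

Assume that w.h.p. $\sdf\ge\Gamma n$ for a constant $\Gamma\in(0,1]$. Let $\v'=\sqrt{1-s}\,\v+\sqrt s\,\g$, and use primes for the quantities that belong to the response $\y'=A\x_0+\v'$. In particular, $S'$ is its ML support. The algorithm is still run on $\y$. Lemma \ref{lem:rot}, applied to the last column of $G$, gives w.o.p.
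\begin{equation}\label{eq:stat}
R'(S')=R_*+o(sn).
\end{equation}
Expanding $\|\Pi_S^\perp\y'\|^2$ gives w.o.p., uniformly in $S$,
\begin{equation}\label{eq:expand}
R'(S)=R(S)+2\sqrt s\,\g^T\z(S)+s\big(\|\Pi_S^\perp\g\|^2-\v^T\z(S)\big)+o(sn).
\end{equation}
Since $S_*$ is independent of $\g$, these two relations show that w.h.p. $R'(S_*)-R'(S')=O(sn)\le E$. Given $A$, the pair $(\v,\v')$ is exchangeable, and w.o.p. $\|\v'-\v\|=o(\sqrt n)$. Therefore w.h.p.
\begin{equation}\label{eq:Sprime}
\gap(S')\le E,\qquad \v^T\z(S')=\v'^T\z'(S')+o(n)\le\ell-\Gamma n+o(n).
\end{equation}

Fix a small $\varepsilon>0$. For $1\le j\le T$, take a $\sqrt{\varepsilon n}$-net, with $n^{O(T)}$ points, of the ball of radius $n$ in $V_j$. Let $\cC_j$ consist of all $S$ such that
\[
\big|S\,\triangle\,\{i\le n:|w_i|>\tau/2\}\big|\le C\varepsilon n
\]
for some point $\w$ of this net. Then $|\cC_j|\le e^{\kappa n}$ with $\kappa=C\varepsilon\log(1/\varepsilon)$. By (Q1), the family $\cC_j$ is already $\cF_{j-1}$-measurable.

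We claim that w.o.p. $\rho_j(S')\le2\varepsilon$ implies $S'\in\cC_j$. Indeed, $\w_1\in V_j$, so (\ref{eq:inj}) places $\x(S')$ within $C\sqrt{\varepsilon n}$ of $V_j$, and hence of a net point $\w$. The same holds for $\x'(S')$, which differs from $\x(S')$ by $o(\sqrt n)$. By (\ref{eq:tau}) for $\y'$, the entries of $\x'(S')$ on $S'$ have magnitude at least $\tau$. Each index in the symmetric difference thus contributes at least $\tau^2/4$ to $\|\x'(S')-\w\|^2$, and the claim follows.

By union bounds, w.o.p. Lemma \ref{lem:width} holds for every $\cC_j$ at step $j-1$, and $\|\Pi_S^\perp\g\|^2\ge\ell-C\sqrt\kappa\,n$ for all $S\in\bigcup_j\cC_j$. Work on the intersection of all these events and the event of Lemma \ref{lem:iso}, and suppose that $\rho_T(S_*)\le\varepsilon$.

Lemma \ref{lem:iso} and (\ref{eq:Sprime}) give $\rho_T(S')\le2\varepsilon$. On the other hand, $\rho_0(S')\ge c>2\varepsilon$ by (\ref{eq:basic2}). Let $j\ge1$ be the first index with $\rho_j(S')\le2\varepsilon$. Then $S'\in\cC_j$ and $\rho_{j-1}(S')>\varepsilon$, so (\ref{eq:width}) applies to $S'$. Substituting it and (\ref{eq:Sprime}) into (\ref{eq:expand}), we find
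\begin{equation}\label{eq:contr}
R'(S')\ge R_*+sn\big(\Gamma-C_K\kappa^{1/2-1/K}-o(1)\big).
\end{equation}
If $C_K\kappa^{1/2-1/K}\le\Gamma/2$, this contradicts (\ref{eq:stat}). We have obtained the following theorem.

\begin{theorem}(\textbf{Large-scale barrier} -- search degrees of freedom)\label{thm:sdf}
For every $\epsilon>0$ there is a $c_\epsilon=c_\epsilon(\alpha,\beta)>0$ with the following property. If w.h.p. $\sdf\ge\Gamma n$ for a constant $\Gamma\in(0,1]$, then every large-scale algorithm satisfies w.h.p.
\[
\frac1{\sqrt n}\|A\hat\x-A\hat\x^{(ml)}\|\ge c_\epsilon\,\sigma\,\Gamma^{1+\epsilon}
\qquad\mbox{and}\qquad
\|\hat\x-\hat\x^{(ml)}\|\ge c_\epsilon\,\sigma\,\Gamma^{1+\epsilon}.
\]
\end{theorem}
\begin{proof}
Choose $K$ with $(2+2\epsilon)(1/2-1/K)>1$. Take $\varepsilon=c'\Gamma^{2+2\epsilon}$, where $c'=c'(\alpha,\beta,\epsilon)$ is so small that $C_K\kappa^{1/2-1/K}\le\Gamma/2$ for all $\Gamma\le1$. The above argument gives $\rho_T(S_*)>\varepsilon$ w.h.p. Now use (\ref{eq:out}) and (\ref{eq:basic}), and return to the original scale.
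\end{proof}

\subsection{The barrier at every SNR}\label{sec:sdf}

We now show that $\sdf$ is always of order $n$. The search degrees of freedom are carried by the jumps of the fit \cite{Tib15,MH18}, and we count the jumps along the columns of $A$. In this subsection constants may also depend on $\sigma$.

Fix an $A$ with $\|A\|\le C$ in which any $k+1$ columns have smallest singular value at least $c$. By (F1) this holds w.o.p. For the moment let $\v\sim N(0,r^2I)$ with $r\in[1/2,1]$, and consider the quadratic form
\[
\cJ(\a)=\mE\|\Pi_{S_*}^\perp\a\|^2-r^{-2}\,\mE(\a^T\v)(\a^T\z_*),\qquad {\rm tr}\,\cJ=\ell-r^{-2}\,\mE\,\v^T\z_* .
\]
For a unit $\a$, write $\v=\v_\perp+u\a$ and $\psi(u)=\a^T\z_*=\frac12\partial_uR_*$. The value $R_*$ is a minimum of finitely many quadratics in $u$. So $\psi$ is piecewise linear, with slope $\|\Pi_{S_*}^\perp\a\|^2$, and all its jumps are downward. Integration by parts against the $N(0,r^2)$ density $\varphi_r$ gives
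\begin{equation}\label{eq:jump}
\cJ(\a)=\mE\sum_u\varphi_r(u)\big(\psi(u-)-\psi(u+)\big)\ge0 .
\end{equation}

Take $\a=\a_j/\|\a_j\|$ and suppose that $\|\v_\perp\|\le2\sqrt m$. If $j\in S_*$, then $\psi=0$. If $j\notin S_*$, the slope of $\psi$ is at least a constant $c_1$. For $|u|\le\sqrt m$, (\ref{eq:swap}) gives $|\psi|\le C\|\x_*\|/\sqrt k\le C\|\y\|/\sqrt k\le C_1$.

Choose $L_0$ with $P(|N(0,1)|>L_0)\le(1-\beta)/2$, and put $L=3L_0+2C_1/c_1$. Let $\lambda_j$ be the length of the set $\{|u|\le L_0:j\notin S_*\}$. The jumps of $\psi$ in $[-L,L]$ add up to at least $c_1\lambda_j$, for one of two reasons.
\begin{itemize}
\item If $\psi$ has a zero in each of $[-L,-L_0]$ and $[L_0,L]$, then the jumps between these zeros cancel a rise of at least $c_1\lambda_j$.
\item Otherwise $j\notin S_*$ on the whole of one of these intervals. The jumps there add up to at least $c_1(L-L_0)-2C_1=2c_1L_0\ge c_1\lambda_j$.
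\end{itemize}
Since $c\le\varphi_r\le1$ on $[-L,L]$, (\ref{eq:jump}) gives $\cJ(\a_j)\ge c\,(P(j\notin S_*)-(1-\beta)/2-o(1))$. The probabilities $P(j\notin S_*)$ sum to $(1-\beta)n$, and $\cJ$ is positive semidefinite. Hence $\|A\|^2\,{\rm tr}\,\cJ\ge\sum_j\cJ(\a_j)\ge cn$. In other words, for some $\gamma\in(0,\alpha-\beta)$,
\begin{equation}\label{eq:meansdf}
\mE\,\v^T\z_*\le r^2(\ell-\gamma n)\qquad\mbox{for all }r\in[1/2,1].
\end{equation}

To pass from the mean to a typical value, let $\v$ be standard again and let $F(r)$ be the optimal value for the response $A\x_0+r\v$. By (\ref{eq:meansdf}), $\mE F'(r)\le2(\ell-\gamma n)$ on $[1/2,1]$. The function $F(r)-r^2\|\v\|^2$ is an infimum of affine functions, so it is concave. For $0<\delta\le1/2$ this gives
\[
2\v^T\z_*=F'(1)\le\frac{F(1)-F(1-\delta)}\delta+\delta\|\v\|^2 .
\]
The gradient of $F(r)$ in $\v$ has norm at most $2\|\v\|$, so ${\rm Var}\,F(r)=O(n)$. Thus w.h.p. $\v^T\z_*\le\ell-\gamma n+\delta m/2+o(n)$. For a small $\delta$ we conclude that w.h.p. $\sdf\ge\gamma n/2$.

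\begin{theorem}(\textbf{Exact ML} -- out of reach at every SNR)\label{thm:all}
Let $0<\beta<\min(\alpha,1)$ and $\sigma>0$. There is a $c=c(\alpha,\beta,\sigma)>0$ such that, for every $a<1/4$, every $k$-sparse $\x_{sol}$ with $\|\x_{sol}\|\le1$, and every algorithm that makes at most $n^a$ products with $A$ and $A^T$,
\[
\lim_{n\to\infty}P\big(\|\hat\x-\hat\x^{(ml)}\|\ge c\big)=1 .
\]
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:sdf} with $\Gamma=\min(\gamma/2,1)$.
\end{proof}

Such an algorithm cannot identify the ML support either. Given $S_*$, gradient descent would compute $\hat\x^{(ml)}$ to any fixed accuracy with a bounded number of further products.

\subsection{Ideal ML}\label{sec:ideal}

From here on the signal is flat, with support $S_0$. The nonzero entries of $\x_0$ have magnitude $\mu=1/\delta_{iml}$, so $p=e^{-\mu^2/8}$. We take $\mu$ sufficiently large but fixed, and set
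\[
\bar p=p\,e^{\mu^{3/2}},\qquad \underline p=p\,e^{-\mu^{3/2}} .
\]
For a vector $\t$ and an index set $J$, let $\t_J$ be $\t$ with the entries outside $J$ set to zero.

\subsubsection{Comparing two supports}

Define the \emph{score} $\t(S)=\x(S)+A^T\z(S)$. Its first summand is supported on $S$ and its second on the complement. It is a linear function $M_S\y$ of the response, with $\|M_S\|\le C$ by (\ref{eq:basic}). With $Q=A^TA$, $I=S_0$, and $O=S_0^c$, let
\[
W={\rm Id}-\begin{bmatrix}Q_{II}^{-1}&Q_{II}^{-1}Q_{IO}\\-Q_{OI}Q_{II}^{-1}&Q_{OO}-Q_{OI}Q_{II}^{-1}Q_{IO}\end{bmatrix}.
\]
Solve the relation $A^T\z=A^T\y-Q\x$ for the blocks $\x_I$ and $(A^T\z)_O$. The other two blocks, $(A^T\z)_I$ and $\x_O$, together form $\t(S)_{S\triangle S_0}$. This gives, for every response,
\begin{equation}\label{eq:sweep}
\t(S)=\t(S_0)+W\,\t(S)_{S\triangle S_0}.
\end{equation}

For fixed unit vectors $\a\in\mR^I$ and $\b\in\mR^O$, the two diagonal blocks of ${\rm Id}-W$ have quadratic forms distributed as $\ell/\chi^2_{\ell+1}$ and $\chi^2_\ell/\ell$. Given the columns in $I$, the variable $\a^TQ_{II}^{-1}Q_{IO}\b$ is $N(0,\a^TQ_{II}^{-1}\a/\ell)$. Each corresponding form of $W$ therefore exceeds $t\le1$ in magnitude with probability at most $Ce^{-cnt^2}$. Take a union bound over nets of $d$-sparse unit vectors, which have $e^{Cd\log(en/d)}$ points, and use $\|W\|\le C$ when $d\ge cn$. W.h.p., for all $1\le d\le n$, every submatrix of $W$ with at most $d$ rows and $d$ columns has norm at most
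\begin{equation}\label{eq:omega}
\omega(d)=C\sqrt{(d/n)\log(en/d)} .
\end{equation}

\begin{lemma}\label{lem:two}
Let $|S\triangle S'|\le d\le d'$, $|S'\triangle S_0|\le d'$, and $\omega(d')\le1/2$. For any response, put $\t=\t(S)$, $b=\|\t_{S\triangle S'}\|$, and $\nu=\omega(d)+2\omega(d')^2$. Then, for all $J$ with $|J|\le d$,
\begin{gather*}
\|(\t(S')-\t)_J\|\le\nu b,\qquad \|\x(S')-\x(S)\|\le Cb,\\
\big|R(S')-R(S)-\|\t_{S\setminus S'}\|^2+\|\t_{S'\setminus S}\|^2\big|\le\nu b^2 .
\end{gather*}
\end{lemma}
\begin{proof}
Let $\d=\t(S')-\t$ and $D=S'\triangle S_0$. By (\ref{eq:sweep}), $\d=W(\d_D+\b)$, where $\b$ equals $\t_{S\triangle S'}$ up to the signs of its entries. Restricting to $D$ gives $\|\d_D\|\le2\omega(d')b$. Restricting to $J$ then gives the first bound. Also $\|\d\|\le Cb$, which gives the second. The third follows from the first and the identity
\[
R(S')-R(S)=(\x(S)-\x(S'))^TA^T(\z(S)+\z(S'))=\sum_{i\in S\setminus S'}t_i\,t_i(S')-\sum_{j\in S'\setminus S}t_j\,t_j(S').\qedhere
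\]
\end{proof}
When $S=S_0$ we can take $d'=d$, and then $\nu\le2\omega(d)\le1$.

\subsubsection{From the ideal to the exact ML}

Let $\t^0=\t(S_0)$ and $\t^*=\t(S_*)$. Given $A$, the vector $\t^0-\x_0$ is centered Gaussian. Its variances are $1-W_{ii}=1+o(1)$, and its covariance has bounded norm. Put $\xi_i=(|t^0_i-x_{0,i}|-(\mu-\sqrt\mu)/2)_+$. Gaussian tail estimates for the means and the Poincar\'e inequality for the variances give w.h.p.
\begin{equation}\label{eq:counts}
\|\xi\|^2\le n\bar p,\qquad \sum_i(|t^0_i-x_{0,i}|-\mu)_+^2\le np^3,\qquad \sum_i(-x_{0,i}t^0_i)_+\le np^3 .
\end{equation}
The same reasoning applies to Lipschitz approximations of indicators. Thus w.h.p. at least $n\underline p$ indices in $S_0$ have $|t^0_i|\le\mu/2$, and at least $n\underline p$ indices outside $S_0$ have $|t^0_j|\ge\mu/2+1$. The definition of $\xi$ gives
\begin{equation}\label{eq:sep}
|t^0_i|\ge\frac{\mu+\sqrt\mu}2-\xi_i\quad(i\in S_0),\qquad |t^0_j|\le\frac{\mu-\sqrt\mu}2+\xi_j\quad(j\notin S_0).
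\end{equation}
For the responses $\y_r=A\x_0+r\v$ with $|r|\le1$, the second bound in (\ref{eq:counts}) gives
\begin{equation}\label{eq:size0}
\|(M_{S_0}\y_r)_J\|\le3\mu\sqrt d\qquad\mbox{whenever }|J|\le d\mbox{ and }d\ge np^3 .
\end{equation}

Let $D_*=S_*\triangle S_0$. By (\ref{eq:basic2}), $|D_*|\le Cn/\mu^2$, so Lemma \ref{lem:two} applies to $S_0$ and $S_*$ with $\nu\le C\sqrt{\log\mu}/\mu$. Since $R_*\le R(S_0)$, it gives $\|\t^0_{S_0\setminus S_*}\|\le(1+2\nu)\|\t^0_{S_*\setminus S_0}\|$. With (\ref{eq:sep}) this becomes $(\sqrt\mu-\nu\mu)\sqrt{|D_*|/2}\le3\|\xi\|$. Hence
\begin{equation}\label{eq:errup}
|D_*|\le n\bar p .
\end{equation}

In the other direction, remove from $S_0$ a set of $d=\lfloor n\underline p\rfloor$ indices with $|t_i^0|\le\mu/2$, and insert $d$ indices with $|t_j^0|\ge\mu/2+1$. By Lemma \ref{lem:two} and (\ref{eq:size0}), this lowers $R$ by at least $\mu d-36\mu^2\omega(2d)d\ge n\underline p$. Therefore
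\begin{equation}\label{eq:errlow}
n\underline p\le R(S_0)-R_*\le2\|\t^0_{D_*}\|^2\le18\mu^2\max(|D_*|,np^3).
\end{equation}

Finally, $R(S_0)=\ell+o(n)$ and $R_*=\y^T\z_*$, so that
\[
\sdf=R(S_0)-R_*+\sum_{i\in S_0\setminus S_*}x_{0,i}t^*_i+o(n).
\]
By (\ref{eq:counts}), (\ref{eq:size0}), and Lemma \ref{lem:two}, the sum is at least
\[
-np^3-\mu\sqrt{|D_*|}\,\|(\t^*-\t^0)_{D_*}\|\ge-np^3-C\mu^3n\bar p^{3/2}.
\]
Together with (\ref{eq:errlow}), this shows that w.h.p.
\begin{equation}\label{eq:sdflow}
\sdf\ge n\underline p/2 .
\end{equation}

\begin{theorem}(\textbf{Ideal ML} -- distance to the exact ML)\label{thm:ideal}
Let $\x_{sol}$ be flat and let $\epsilon>0$. For every sufficiently small fixed $\sigma$, w.h.p.
\[
p^{1/2+\epsilon}\le\|\hat\x^{(iml)}-\hat\x^{(ml)}\|\le p^{1/2-\epsilon},
\]
and the two supports differ in between $np^{1+\epsilon}$ and $np^{1-\epsilon}$ positions.
\end{theorem}
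\begin{proof}
The count follows from (\ref{eq:errup}) and (\ref{eq:errlow}). By (\ref{eq:tau}), Lemma \ref{lem:two}, and (\ref{eq:size0}), we have $\tau\sqrt{|D_*|/2}\le\|\x_*-\x(S_0)\|\le C\mu\sqrt{n\bar p}$. Return to the original scale.
\end{proof}

\subsection{Achieving the barrier}\label{sec:achieve}

Theorem \ref{thm:sdf} and (\ref{eq:sdflow}) put the barrier at $p^{1+o(1)}$ or higher. We now show that hard thresholding pursuit \cite{Fou11}, with step $1/(m-k)$ on the original scale, reaches this level.

Start from any estimate $\x^{(0)}$ with $\|\x^{(0)}-\x_0\|\le C\sqrt n$, which is an $O(\sigma)$ error on the original scale. It may depend on the data in any way, so any LASSO or CLuP output of this accuracy will do. Let $S^{(0)}$ index its $k$ largest magnitudes, and iterate
\begin{equation}\label{eq:htp}
S^{(l+1)}=\{\mbox{indices of the $k$ largest magnitudes of }\tilde\t^{(l)}\},\qquad \|\tilde\t^{(l)}-\t(S^{(l)})\|\le p^2\sqrt n .
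\end{equation}
The output is the last $\tilde\t^{(l)}$ restricted to $S^{(l)}$. By (\ref{eq:basic}), every least-squares problem here has a bounded condition number. Gradient descent thus supplies each $\tilde\t^{(l)}$ with $C\mu^2$ products.

\subsubsection{Halving the distance}

Let the center $\bar S$ be $S_0$ or $S_*$. Call a pair $(i,j)$, with $i\in\bar S$ and $j\notin\bar S$, \emph{$\delta$-tight} if $|t_i(\bar S)|-|t_j(\bar S)|\le\delta$. We want to prove the implication
\begin{equation}\label{eq:half}
|S^{(l)}\triangle\bar S|\le d\quad\Longrightarrow\quad|S^{(l+1)}\triangle\bar S|\le d/2 .
\end{equation}
If it fails, there are $\lceil d/4\rceil$ disjoint pairs with $i\in\bar S\setminus S^{(l+1)}$ and $j\in S^{(l+1)}\setminus\bar S$. Let $\d=\tilde\t^{(l)}-\t(\bar S)$. Each of these pairs is $(|d_i|+|d_j|)$-tight. By Markov's inequality,
\begin{equation}\label{eq:tight}
\mbox{at least $d/8$ disjoint pairs are $\delta$-tight, with }\ \delta=\frac4{\sqrt d}\max_{|J|\le d}\|\d_J\| .
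\end{equation}

First take $\bar S=S_0$ and $n\bar p\le d\le Cn/\mu^2$. Lemma \ref{lem:two} and (\ref{eq:size0}) give $\delta\le C\sqrt{\log\mu}\le\sqrt\mu/2$. By (\ref{eq:sep}), a tight pair then has $\xi_i+\xi_j\ge\sqrt\mu/2$. There are at most $8\|\xi\|^2/\mu<d/8$ disjoint pairs of this kind, so (\ref{eq:half}) holds. The accuracy of $\x^{(0)}$ gives $|S^{(0)}\triangle S_0|\le Cn/\mu^2$. After $C\mu^2$ rounds the support is therefore within $n\bar p$ of $S_0$, and within $2n\bar p$ of $S_*$.

Next take $\bar S=S_*$ and $d=\lambda^2n$, where $\mu^{10}\bar p\le\lambda\le\sqrt{2\bar p}$. Lemma \ref{lem:two} for $S_0$ and $S_*$, together with (\ref{eq:size0}) and (\ref{eq:errup}), gives
\begin{equation}\label{eq:sizestar}
\|(M_{S_*}\y_r)_J\|\le3\mu\sqrt d+C\mu^2\bar p\sqrt n\le C\mu^2\sqrt d\qquad(|J|\le d,\ |r|\le1).
\end{equation}
For supports within distance $d$ of $S_*$, Lemma \ref{lem:two} applies with $S=S_*$, $d'=3n\bar p$, and $\nu\le C\mu^2\lambda$. Also $p^2\sqrt n\le\lambda\sqrt d$. Hence (\ref{eq:tight}) holds with $\delta\le C\mu^4\lambda$, and it remains to exclude that many tight pairs at $S_*$.

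\subsubsection{The exact ML has few tight pairs}

We refresh the noise once more, this time by a fixed amount. Suppose that there are $\lceil d/8\rceil$ disjoint $C\mu^4\lambda$-tight pairs. Choose them as a function of $(A,\v)$, and let $J$ be their union. Put $\vartheta=\mu^7\lambda$ and
\[
\y'=A\x_0+\v\cos\vartheta+\g\sin\vartheta .
\]
As before, primes refer to $\y'$. Each estimate below that involves $\g$ fails with probability $o(1)$.

We first show that $S_*$ remains nearly optimal. The difference $\|\Pi_{S_*}^\perp\y_r\|^2-\|\Pi_{S_0}^\perp\y_r\|^2$ is a quadratic polynomial in $r$. By Lemma \ref{lem:two} and (\ref{eq:size0}), it is bounded by $18\mu^2n\bar p$ on $[-1,1]$. It therefore changes by at most $C\mu^2\vartheta^2n\bar p$ between $r=1$ and $r=\cos\vartheta$. Moreover, $\|\Pi_{S_0}^\perp\y_r\|^2=r^2\ell+o(n)$ and $R'(S_*)=\|\Pi_{S_*}^\perp\y_{\cos\vartheta}\|^2+\ell\sin^2\vartheta+o(n)$. So $R'(S_*)\le R_*+C\mu^2\vartheta^2n\bar p+o(n)$, and Lemma \ref{lem:rot} gives
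\begin{equation}\label{eq:noloss}
R'(S_*)-\min_SR'(S)\le C\mu^2\vartheta^2n\bar p+o(n).
\end{equation}

On the other hand, the tight pairs allow a definite improvement. Let $\zeta=M_{S_*}\g$ and $\t'=M_{S_*}\y'$. Then $\|\zeta_J\|\le C\sqrt d$. By (\ref{eq:sizestar}), used with $r=0$ and $r=1$,
\[
\|\t'_J\|\le C\mu^2\sqrt d,\qquad \sum_{i\in J}\big|(t'_i)^2-(t^*_i)^2-2t_i^*\zeta_i\sin\vartheta\big|\le C\mu^4\vartheta^2d .
\]
For each pair put $X_{ij}=t_j^*\zeta_j-t_i^*\zeta_i$. Given $(A,\v)$, the variables $\zeta_i$ and $\zeta_j$ are independent, because they depend on $\Pi_{S_*}\g$ and $\Pi_{S_*}^\perp\g$, respectively. Also ${\rm Var}\,\zeta_i\ge\|A\|^{-2}$ and $|t_i^*|\ge\tau$. Hence $\sum(X_{ij})_+$ has mean at least $cd$. It is $O(\sqrt n)$-Lipschitz in $\g$, so it is at least $cd/2$.

Obtain $S$ from $S_*$ by swapping the pairs with $X_{ij}>0$. By tightness, the sum of $(t_i^*)^2-(t_j^*)^2$ over these pairs is at most $C\mu^4\lambda\|\t^*_J\|_1\le C\mu^6\lambda d$. The error term in Lemma \ref{lem:two}, for the response $\y'$, is at most $\nu\|\t'_J\|^2\le C\mu^6\lambda d$. Thus
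\begin{equation}\label{eq:gain}
R'(S_*)-R'(S)\ge c\vartheta d-C\mu^6\lambda d-C\mu^4\vartheta^2d\ge c\vartheta d/2 .
\end{equation}
Comparing (\ref{eq:noloss}) and (\ref{eq:gain}) gives $\lambda\le C\mu^9\bar p$, which contradicts $\lambda\ge\mu^{10}\bar p$. So w.h.p. the tight pairs do not exist, and (\ref{eq:half}) holds.

We use this for those of the values $d=2n\bar p,\,n\bar p,\,n\bar p/2,\dots$ that are at least $\mu^{20}\bar p^2n$. There are at most $C\mu^2$ of them. After $C\mu^2$ further rounds, and in all later rounds, Lemma \ref{lem:two} and (\ref{eq:sizestar}) give
\begin{equation}\label{eq:final}
|S^{(l)}\triangle S_*|\le\mu^{20}\bar p^2n,\qquad \|\x(S^{(l)})-\x_*\|\le C\mu^{12}\bar p\sqrt n .
\end{equation}
The two directions now meet.

\begin{theorem}(\textbf{Large-scale barrier} -- exact exponent)\label{thm:sharp}
Let $\x_{sol}$ be flat, let $p$ be as in (\ref{eq:p}), and let $\epsilon>0$. There is a $\sigma_0=\sigma_0(\alpha,\beta,\epsilon)>0$ such that the following holds for every fixed $\sigma<\sigma_0$.
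\begin{enumerate}
\item Every algorithm that makes at most $n^a$ products, $a<1/4$, has w.h.p. $\|\hat\x-\hat\x^{(ml)}\|\ge p^{1+\epsilon}$.
\item From any start within $C\sigma$ of $\x_{sol}$, iteration (\ref{eq:htp}) uses $O(\sigma^{-4})$ products and has w.h.p. $\|\hat\x-\hat\x^{(ml)}\|\le p^{1-\epsilon}$. Its support differs from the ML support in at most $np^{2-\epsilon}$ positions.
\item If $\alpha>\alpha_w$, such a start is found w.h.p. with $O(\sigma^{-2})$ products, with no knowledge of the support or the signs of $\x_{sol}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is Theorem \ref{thm:sdf} with $\Gamma=\underline p/2$, which is allowed by (\ref{eq:sdflow}). Part 2 is (\ref{eq:final}).

For part 3, work on the scale of the derivations. Run projected gradient descent for $\|\y-A\x\|^2$ on the ball $\|\x\|_1\le k\mu$, starting at zero. After $l$ steps the objective exceeds its value at the feasible point $\x_0$ by at most $C\|\x_0\|^2/l$ \cite{BT09}. So $C\mu^2$ steps give a point $\x$ with $\|\x\|_1\le\|\x_0\|_1$ and $\|A(\x-\x_0)\|\le C\sqrt n$. By (F4), $\|\x-\x_0\|\le C\sqrt n$.
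\end{proof}

For the parameters $\alpha=0.5$ and $\beta=0.1625$ of \cite{Sto20}, one has $p\approx\exp(-0.2596/\sigma^2)$. The barrier is exponentially smaller than $\delta_{iml}$ as $\sigma\to0$, so it does not conflict with the error predictions made there.

\section{Conclusion}\label{sec:conc}

We asked whether an algorithm built from matrix-vector products can reach the exact sparse ML in the linear regime. With at most $n^a$ products, $a<1/4$, it cannot do so at any fixed SNR, even when the signal itself is known. The obstruction is the ML's search degrees of freedom, which also measure how much it overfits by selecting a support. For flat signals at high SNR the resulting bound has the right exponent. The best achievable distance is, to exponential order, the square of the distance between the ideal and the exact ML, and a dimension-free number of products attains it.

Three questions remain open. Our bound concerns the number of products, and it does not exclude polynomial-time algorithms that read all of $A$. The exponent $1/4$ comes from balancing Lemmas \ref{lem:iso} and \ref{lem:width}, and we do not know how far it can be raised toward $1$. Finally, the matching upper bound is proved only for flat signals at high SNR, so the size of the barrier at moderate SNR is still to be determined.

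\end{document}
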